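\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Q}{\mathrm Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Pk}{\mathbb P_{n,k}}
\newcommand{\Gk}{\mathbb G_{n,k}}
\newcommand{\Zk}{\mathbb G^*_{n,k}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
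\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Almost sure bootstrap consistency for double/debiased machine learning estimators: sharp conditions and limit points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Han proved that the exchangeably weighted bootstrap is consistent in probability for double/debiased machine learning (DML) estimators whose scores have $q>2$ moments. For a sample mean, two moments already give almost sure consistency. We determine when the same strengthening is possible for DML. We work with a fixed data law under the usual DML conditions, and require the learners to satisfy them eventually with probability one. If the learners are retrained at every sample size, the bootstrap is almost surely consistent when $q>4$ and the local $L^2$ error of the score is $o(1/\sqrt{\log n})$. Neither condition can be relaxed, for any weights of Pr{\ae}stgaard--Wellner type. With $n^\gamma$ regularly scheduled retrainings up to time $n$, the critical moment is $2+2\gamma$. For scores of mean type we identify all possible limit points of the bootstrap law. With $K$ folds and constant retraining, they are normal laws perturbed by up to $K\lfloor 2/(q-2)\rfloor$ individual bootstrap weights. Finally, resampling about $n/\log n$ observations and centering at the bootstrap median is almost surely consistent for every $q>2$, with no additional rate condition.
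\end{abstract}

\section{Introduction}

Double/debiased machine learning (DML) \citep{ccddhnr} estimates a finite-dimensional parameter from an orthogonal score whose nuisance component is learned on separate folds of the data. Because of this separation, the theory asks little of the learner. Each fitted score must be accurate in $L^2$ and have a bounded $q$-th moment for some $q>2$, but the set of scores that the learner might produce can be arbitrarily complex.

\citet{linhan} recently showed that the conditions which make the DML estimator asymptotically normal also make its exchangeably weighted bootstrap consistent. Their conclusion holds in probability. The classical bootstrap theorems say more: they hold along almost every sequence of observations \citep{bf81,mn92,pw93}. This is the form needed when the sample keeps growing and the time of analysis depends on the data. Almost sure approximations also underlie time-uniform inference with learned nuisances \citep{ws24,dalal24}.

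In the classical theory the stronger form costs only a second moment \citep{gz89,gz90,pw93}. Since DML already assumes more than two, one might expect to obtain it for free. A short example shows otherwise. Let a covariate $V$ be uniform on $[0,1]$, and suppose that at fold size $m$ the error of the fitted regression function is
\[
\sqrt m\,\ind\{1/(m+1)<V\le 1/m\}.
\]
This error is at most $m^{-1/2}$ in $L^2$ and at most one in $L^4$. However, $V_i\le 1/i$ for infinitely many $i$. When $m$ reaches $\lfloor 1/V_i\rfloor$, such an observation is in the sample and has a residual of order $\sqrt m$. Its own bootstrap weight then remains visible in the bootstrap law.

This paper determines how far the theorem of \citet{linhan} extends in this direction. The data law is fixed, and the learners are assumed to meet the DML conditions eventually with probability one. Let $t_1<t_2<\cdots$, with $t_{j+1}\le 2t_j$, be the sample sizes at which they are retrained. Let $r_n'$ be the local $L^2$ error of the score. There are three conclusions.

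First, the bootstrap is almost surely consistent if
\[
\sum_j t_j^{1-q/2}<\infty\qquad\text{and}\qquad r'_{t_j}\sqrt{\log j}\to0 .
\]
For every admissible weight scheme and every schedule, failure of either condition permits a counterexample; for the second we take the rate to be monotone (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Retraining at every sample size thus moves the critical moment from two to four.

Second, for scores of the form $\varphi(x;\eta)-\theta$ and weights with a limit law, we find exactly which laws can be limit points of the bootstrap distribution (Theorem~\ref{thm:cluster}). The answer depends on the number of folds. No learner sees the fold on which it is evaluated, yet all $K$ learners can make their rare large errors at the same time.

Third, both obstructions can be removed by leaving the Pr{\ae}stgaard--Wellner class. A median-centered bootstrap with resamples of size about $n/\log n$ is almost surely consistent for all $q>2$, and resamples of larger order can fail (Theorem~\ref{thm:repair}).

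The closest earlier results, on bootstrapping with estimated nuisances, are statements in probability \citep{ch10,tw24,linhan}. Almost sure theorems for $M$-estimators, such as those of \citet{ag92}, concern a fixed class of criterion functions. The doubling of the critical moment has its source in complete convergence \citep{hr47,erdos49,bk65}: retraining turns the squared scores into a triangular array. Smaller resamples are a familiar remedy for bootstrap failure \citep{bgz97}, and \citet{ag89} studied their effect on almost sure consistency for the mean. Our linearization of the estimating equation follows \citet{ccddhnr} and \citet{linhan}. Their probability bounds average over the data, so we replace them by bounds that hold for individual samples.

Section~\ref{sec:setup} describes DML along a growing sample and its bootstrap. Section~\ref{sec:theory} states the results. Section~\ref{sec:proofs} gives the proofs, followed by three auxiliary lemmas.

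\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\Q f=\int f\,d\Q$, and $\|f\|_{\Q,r}=(\Q\|f\|^r)^{1/r}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\Rightarrow$ denotes weak convergence. Probability and expectation over the resampling, with the data held fixed, are $\P^*$ and $\E^*$. The corresponding stochastic orders are $o_*$ and $O_*$.

\section{Setup}\label{sec:setup}

\subsection{Double/debiased machine learning along a growing sample}

Let $X_1,X_2,\dots$ be independent with a fixed law $\P$. A known score $\psi(x;\theta,\eta)\in\R^d$ identifies $\theta_0\in\Theta\subseteq\R^d$ through $\P\psi_0=0$, where $\psi_0=\psi(\cdot;\theta_0,\eta_0)$. Fix $K\ge2$. Throughout, $n$ runs over the multiples of $K$ and $m=n/K$. The set $[n]$ is split into nonrandom folds $I_{n,1},\dots,I_{n,K}$ of size $m$, with empirical measures $\Pk$.

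A \emph{schedule} is a nonrandom sequence $K=t_1<t_2<\cdots$ of multiples of $K$ with $t_{j+1}\le2t_j$. The sample sizes $t_j\le n<t_{j+1}$ form \emph{epoch} $j$. At size $t_j$, the nuisance estimator $\hat\eta_{t_j,k}$ is computed from $(X_i)_{i\in[t_j]\setminus I_{t_j,k}}$. During the epoch, each fold grows by inclusion and $\hat\eta_{n,k}=\hat\eta_{t_j,k}$. Thus $\hat\eta_{n,k}$ is always independent of fold $k$. The main case is $t_j=Kj$, in which ordinary DML is run afresh at every sample size, with arbitrary folds.

Fix $\epsilon_n=o(n^{-1/2})$. An \emph{approximate root} of $\Psi:\Theta\to\R^d$ is any $\theta$ with $\|\Psi(\theta)\|\le\inf_\Theta\|\Psi\|+\epsilon_n$. Let $\check\theta_{n,k}$ be an approximate root of $\theta\mapsto\Pk\psi(\cdot;\theta,\hat\eta_{n,k})$. The DML estimator is $\check\theta_n=K^{-1}\sum_k\check\theta_{n,k}$. All estimators are assumed measurable.

\subsection{Bootstrap procedure}

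\begin{assumption}\label{asp:W}
For each $n$, the weights $W_1,\dots,W_n$ are exchangeable, nonnegative, independent of the data, and sum to $n$. The variables $W_1^2$ are uniformly integrable over $n$, and $n^{-1}\sum_i(W_i-1)^2\to c^2$ in probability for some $c>0$.
\end{assumption}

The conditions of \citet{pw93}, which are Assumption 2.1 of \citet{linhan}, imply Assumption~\ref{asp:W}; see Step III of the proof in the latter paper. In particular, Efron's bootstrap, the Bayesian bootstrap and the double bootstrap are covered. Put $\bar W_k=m^{-1}\sum_{i\in I_{n,k}}W_i$. Uniform integrability and the fixed sum give
\begin{equation}\label{eq:W}
\E W_1=1,\quad \Var W_1\to c^2,\quad \Cov(W_1,W_2)=-\frac{\Var W_1}{n-1},\quad \E(\bar W_k-1)^2=O(n^{-1}).
\end{equation}

As in \citet{linhan}, the nuisance estimators are held fixed during resampling. Let $\Pk^*=m^{-1}\sum_{i\in I_{n,k}}W_i\delta_{X_i}$, let $\check\theta^*_{n,k}$ be an approximate root of $\theta\mapsto\Pk^*\psi(\cdot;\theta,\hat\eta_{n,k})$, and let $\check\theta_n^*=K^{-1}\sum_k\check\theta^*_{n,k}$. The bootstrap statistic and its error are
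\[
T_n^*=\frac{\sqrt n}{c}(\check\theta_n^*-\check\theta_n),\qquad
\cD_n=\sup_{z\in\R^d}\Big|\P^*(T_n^*\le z)-\P\big(\sqrt n(\check\theta_n-\theta_0)\le z\big)\Big| .
\]

\section{Theory}\label{sec:theory}

Let $\cT_n\ni\eta_0$ be nonrandom sets of nuisance values. Fix $q>2$, constants $c_0,c_1>0$, and a sequence $\tau_n\to0$ with $\tau_n\ge n^{-1/2}\log n$.

\begin{assumption}\label{asp:score}
The following conditions hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The point $\theta_0$ is interior to $\Theta$, $\P\psi_0=0$, and $\Gamma=\P\psi_0\psi_0^\top$ is invertible. For an invertible matrix $J_0$ and all $\theta\in\Theta$,
\[
2\|\P\psi(\cdot;\theta,\eta_0)\|\ge\|J_0(\theta-\theta_0)\|\wedge c_0 .
\]
\item For every $n$ and $\eta\in\cT_n$, the coordinates of $\psi(\cdot;\theta,\eta)$, $\theta\in\Theta$, form a suitably measurable class $\mathcal F_\eta$. It has an envelope $F_\eta$ with $\|F_\eta\|_{\P,q}\le c_1$, and
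\begin{equation}\label{eq:entropy}
\sup_\Q\log N\big(\eps\|F_\eta\|_{\Q,2},\mathcal F_\eta,\|\cdot\|_{\Q,2}\big)\le c_1\log(e/\eps),\qquad 0<\eps\le1 .
\end{equation}
\item As $n\to\infty$,
\begin{align*}
&\sup_{\eta\in\cT_n,\ \theta\in\Theta}\|\P\psi(\cdot;\theta,\eta)-\P\psi(\cdot;\theta,\eta_0)\|=o(\tau_n),\\
&\sup_{\eta\in\cT_n,\ \|\theta-\theta_0\|\le\tau_n}\|\P\psi(\cdot;\theta,\eta)-J_0(\theta-\theta_0)\|=o(n^{-1/2}),\\
&r_n':=\sup_{\eta\in\cT_n,\ \|\theta-\theta_0\|\le\tau_n}\|\psi(\cdot;\theta,\eta)-\psi_0\|_{\P,2}\to0 .
\end{align*}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:learner}
Almost surely, $\hat\eta_{n,k}\in\cT_n$ for all $k$ and all large $n$. Equivalently,
\[
\Delta_i:=\P(\hat\eta_{n,k}\notin\cT_n\text{ for some $k$ and some }n\ge t_i)\to0 .
\]
\end{assumption}

For a fixed model, Assumption~\ref{asp:score} follows from Assumptions 3.1--3.3 of \citet{linhan}. The second line of (iii) is what their orthogonality and second-derivative bounds give after a Taylor expansion. Their Theorem 3.2 shows that $\cD_n\to0$ in probability, both laws converging to $N(0,\Sigma)$ with $\Sigma=J_0^{-1}\Gamma J_0^{-\top}$.

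Assumption~\ref{asp:learner} is the almost sure form of their requirement that $\P(\hat\eta_{n,k}\in\cT_n)\to1$. Without it the learner could be arbitrary at infinitely many sample sizes. It is the only assumption that we strengthen.

\begin{theorem}[Almost sure consistency]\label{thm:upper}
Suppose Assumptions~\ref{asp:W}, \ref{asp:score} and~\ref{asp:learner} hold. For every $\eps>0$ there is $C<\infty$ such that, for all $i$,
\begin{equation}\label{eq:tail}
\P\Big(\sup_{n\ge t_i}\cD_n>\eps\Big)\le\Delta_i+C\sum_{j\ge i}\Big\{t_j^{1-q/2}+\exp\Big(-\frac1{C(r'_{t_j})^2}\Big)\Big\}.
\end{equation}
In particular, $\cD_n\to0$ almost surely if
\begin{equation}\label{eq:cond}
\sum_jt_j^{1-q/2}<\infty\qquad\text{and}\qquad r'_{t_j}\sqrt{\log j}\to0 .
\end{equation}
\end{theorem}

For three natural schedules, \eqref{eq:cond} reads as follows, with $n$ running over the retraining times.
\begin{center}
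\begin{tabular}{lll}
\hline
Schedule & Moments & Score error\\
\hline
$t_j=Kj$ & $q>4$ & $r_n'\sqrt{\log n}\to0$\\
$t_j\asymp j^{1/\gamma}$, $0<\gamma\le1$ & $q>2+2\gamma$ & $r_n'\sqrt{\log n}\to0$\\
$t_j=K2^{j-1}$ & $q>2$ & $r_n'\sqrt{\log\log n}\to0$\\
\hline
\end{tabular}
\end{center}

All our lower bounds use one model.

\begin{example}\label{ex:model}
Let $X=(Y,A,V)$ have independent coordinates, with $Y$ and $A$ uniform on $\{-1,1\}$ and $V$ uniform on $[0,1]$. Take
\[
\psi(X;\theta,\eta)=A\{Y-\eta(V,\theta)\}-\theta,\qquad\Theta=[-1,1],\quad\theta_0=0,\quad\eta_0=0 .
\]
When $\eta$ does not depend on $\theta$, this is the regression-adjusted score for half the average treatment effect in a randomized experiment. We have $\P\psi(\cdot;\theta,\eta)=-\theta$ for every integrable $\eta$. Hence the score is exactly orthogonal, all bias terms vanish, $\Sigma=1$, and we may take $\tau_n=n^{-1/2}\log n$.

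For each $\eta$ used below, $\mathcal F_\eta$ lies in a vector space of dimension at most three, so \eqref{eq:entropy} holds. To verify Assumption~\ref{asp:score}, it remains only to bound $\sup_\theta|\eta(\cdot,\theta)|$ in $L^q$ and to show that it tends to zero in $L^2$.
\end{example}

\begin{theorem}[Sharpness]\label{thm:lower}
Fix any schedule, any folds, and any weights satisfying Assumption~\ref{asp:W}. In Example~\ref{ex:model} there are learners that satisfy Assumptions~\ref{asp:score} and~\ref{asp:learner} with $\Delta_i=0$ and have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Given $q>2$, there is a learner, not depending on $\theta$, with $\|\hat\eta_{n,k}\|_{\P,q}\le1$ and $\|\hat\eta_{n,k}\|_{\P,2}=O(n^{1/2-q/4})$, such that for some $\eps>0$ and all large $i$,
\[
\P\Big(\sup_{n\ge t_i}\cD_n>\eps\Big)\ge\frac14\Big(1\wedge\sum_{j\ge i}t_j^{1-q/2}\Big).
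\]
If the series diverges, then $\limsup_n\cD_n\ge\eps$ almost surely.
\item Given a nonincreasing sequence $\varrho_n\to0$ with $\varrho_{t_j}\sqrt{\log j}\not\to0$, there is a learner with uniformly bounded scores and $r_n'=O(\varrho_n+n^{-1/2}\log n)$ such that $\limsup_n\cD_n>0$ almost surely.
\end{enumerate}
\end{theorem}

Each of these learners satisfies the other condition in \eqref{eq:cond}. Consider constant retraining. At $q=4$, the learner in (a) converges at the parametric rate and still defeats every scheme in Assumption~\ref{asp:W}. For $q>4$, polynomially decaying $r_n'$ and $\Delta_i=0$, the probability that the bootstrap ever errs by more than $\eps$ after time $N$ is $O(N^{2-q/2})$, and this order is attained for small $\eps$.

\begin{remark}\label{rem:envelope}
If all the $F_\eta$ are dominated by one square-integrable function, the first condition in \eqref{eq:cond} can be dropped. This agrees with the classical second-moment condition. The extra moments are needed because DML bounds the fitted scores one at a time.
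\end{remark}

We next describe what the bootstrap does when it fails. Call the score \emph{of mean type} if $d=1$ and $\psi(x;\theta,\eta)=\varphi(x;\eta)-\theta$. Doubly robust scores for average treatment effects have this form. Suppose that, for some $\alpha\ge0$,
\begin{equation}\label{eq:alpha}
\sup_{\eta\in\cT_n}\|\varphi(\cdot;\eta)-\varphi(\cdot;\eta_0)\|_{\P,2}=O(n^{-\alpha}).
\end{equation}
The choice $\alpha=0$ imposes no restriction. Define
\[
\lambda=(q/2-1)\vee2\alpha,\qquad \nu=\max\Big\{l\in\{0,1,2,\dots\}:\sum_jt_j^{-l\lambda}=\infty\Big\}.
\]
We say that the weights have a limit law if $(W_1,\dots,W_l)\Rightarrow(\omega_1,\dots,\omega_l)$ for each $l$. The $\omega_l$ are independent Poisson$(1)$ variables for Efron's bootstrap and independent standard exponential variables for the Bayesian bootstrap. With $Z\sim N(0,\Sigma)$ independent of them, put
\[
\cC_N=\Big\{\text{law of }Z+c^{-1}\sum_{l=1}^Na_l(\omega_l-1):\ a\in\R^N\Big\}.
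\]

\begin{theorem}[Limit points of the bootstrap law]\label{thm:cluster}
Suppose Assumptions~\ref{asp:W}, \ref{asp:score} and~\ref{asp:learner} hold for a score of mean type satisfying \eqref{eq:alpha}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Outside a null set, $\cD_n\to0$ if and only if $\max_k\max_{i\in I_{n,k}}|\varphi(X_i;\hat\eta_{n,k})|=o(\sqrt n)$.
\item If the weights have a limit law, then almost surely every probability measure that is a subsequential weak limit of the conditional laws of $T_n^*$ belongs to $\cC_{K\nu}$.
\item For any such weights and any $q>2$, $\alpha\ge0$, schedule and folds, there is a learner in Example~\ref{ex:model}, satisfying these assumptions, for which the set of such limits is almost surely all of $\cC_{K\nu}$.
\end{enumerate}
\end{theorem}

Under constant retraining, $\nu=\lfloor1/\lambda\rfloor$. With $\alpha=0$ this is $\lfloor2/(q-2)\rfloor$, so the threshold $q=4$ is the first in a sequence $4,3,8/3,\dots$. At the customary rate $\alpha=1/4$, we get $\nu=2$ for $q\le3$, $\nu=1$ for $3<q\le4$, and $\nu=0$ for $q>4$. For Efron's bootstrap the sets $\cC_N$ increase strictly with $N$, since the total mass of the L\'evy measure counts the nonzero $a_l$.

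The learners that attain these thresholds are built for the purpose. In a smaller range of $q$, the same failure arises from least squares on heavy-tailed features, if a new batch of features is tried at each retraining.

\begin{proposition}\label{prop:ls}
Let Assumption~\ref{asp:W} hold, $t_j=Kj$ and $2<q<\kappa<3$. In Example~\ref{ex:model}, let $f_1(V),f_2(V),\dots$ be independent and symmetric, with $\P(|f_l(V)|>x)=x^{-\kappa}$ for $x\ge1$. Let $S_n$ be disjoint index sets of size $\lceil n^{\kappa-2}\rceil$. Put $\hat\eta_{n,k}=\sum_{l\in S_n}\hat\beta_lf_l$, where $\hat\beta_l$ is the least squares slope, without intercept, of $Y$ on $f_l(V)$ outside fold $k$. Then almost surely
\[
\|\hat\eta_{n,k}\|_{\P,q}=O\big(n^{(\kappa-3)/2}\sqrt{\log n}\big).
\]
Assumptions~\ref{asp:score} and~\ref{asp:learner} hold, but $\limsup_n\cD_n>0$ almost surely.
\end{proposition}

We end with a procedure that needs neither condition in \eqref{eq:cond}. Independently in each fold, draw $b=b_n\le m$ observations with replacement, and let $\tilde{\mathbb P}_{n,k}$ be their empirical measure. Let $\tilde\theta_n$ be the average over $k$ of approximate roots of $\theta\mapsto\tilde{\mathbb P}_{n,k}\psi(\cdot;\theta,\hat\eta_{n,k})$. Put
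\[
\tilde T_n=\sqrt{Kb}\,\big(\tilde\theta_n-\operatorname{med}^*\tilde\theta_n\big),
\]
where $\operatorname{med}^*$ is a coordinatewise median under $\P^*$. Define $\tilde\cD_n$ as $\cD_n$ with $\tilde T_n$ in place of $T_n^*$.

\begin{theorem}[An almost surely consistent bootstrap]\label{thm:repair}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose Assumptions~\ref{asp:score} and~\ref{asp:learner} hold, with any $q>2$ and any schedule. If $b=O(n/\log n)$ and $b\log^2n/n\to\infty$, then $\tilde\cD_n\to0$ almost surely.
\item If $t_j=Kj$ and $b\log n/n\to\infty$, there is a learner in Example~\ref{ex:model} with uniformly bounded scores that satisfies both assumptions and has $\limsup_n\tilde\cD_n>0$ almost surely.
\end{enumerate}
\end{theorem}

The lower bound on $b$ in (a) keeps the resampled roots inside the neighborhood controlled by Assumption~\ref{asp:score}(iii). We do not claim that it is necessary.

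\section{Technical details}\label{sec:proofs}

\paragraph*{Additional notation.}
Constants $C$ may change from line to line and do not depend on $n$, $j$ or $\eta\in\cT_n$. Write $\Gk=\sqrt m(\Pk-\P)$, $\Zk=\sqrt m(\Pk^*-\Pk)$, and $\|\mathbb G\|_\cH=\sup_{h\in\cH}|\mathbb Gh|$. Fix $\beta\in(1/q,1/2)$ and $q'\in(2,1/\beta)$, so that $q'<q$. For $n$ in epoch $j$, put
\[
u_n=t_j^\beta,\qquad B_n=\{\theta\in\Theta:\|\theta-\theta_0\|\le t_j^{-1/2}\log t_j\}.
\]
Both are constant during an epoch. In fold $k$, write $F=F_{\hat\eta_{n,k}}$ and call observation $i$ \emph{large} if $F(X_i)>u_n$. Suppressing $n$ and $k$, let
\[
g_\theta=\psi(\cdot;\theta,\hat\eta_{n,k})\ind\{F\le u_n\},\qquad G=F\ind\{F\le u_n\}.
\]
If $\hat\eta_{n,k}\in\cT_{t_j}$, the moment bound on $F$ and the inequality $\beta(q-1)>1/2$ give
\begin{equation}\label{eq:trunc}
\begin{gathered}
\sup_\theta\|\P\psi(\cdot;\theta,\hat\eta_{n,k})-\P g_\theta\|\le Cu_n^{1-q}=o(n^{-1/2}),\\
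\|g_{\theta_0}-\psi_0\|_{\P,2}\le r'_{t_j}+Cu_n^{1-q/2},\qquad
\sup_{\theta\in B_n}\|g_\theta-g_{\theta_0}\|_{\P,2}\le2r'_{t_j}.
\end{gathered}
\end{equation}
The two conditions in \eqref{eq:cond} will control, respectively,
\[
M_{n,k}=n^{-1/2}\max_{i\in I_{n,k}}F(X_i),\qquad
\Omega_{n,k}=\sup_{\theta\in B_n}\|\Gk(g_\theta-g_{\theta_0})\| .
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Step I isolates properties that hold eventually, almost surely, for every $q>2$. Steps II--IV analyze the bootstrap on fixed samples with these properties. Steps V and VI restore the randomness of the data.

\medskip
\textbf{Step I.} Call a sample of size $n$ in epoch $j$ \emph{regular} if, for every $k$, we have $\hat\eta_{n,k}\in\cT_n\cap\cT_{t_j}$ and
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item fold $k$ has at most $L$ large observations, and $\Pk G^{q'}\le C$;
\item $\sup_{\theta\in B_n}\Pk\|g_\theta-g_{\theta_0}\|^2+\|\Pk g_{\theta_0}g_{\theta_0}^\top-\Gamma\|\le\zeta_n$;
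\item $\sup_{\theta\in\Theta}\|\Gk g_\theta\|\le C\sqrt{\log n}$ and $\Omega_{n,k}\le\zeta_n\sqrt{\log n}$.
\end{enumerate}
We show that $L$, $C$ and a nonrandom sequence $\zeta_n\to0$ can be chosen so that
\begin{equation}\label{eq:regular}
\P\big(\hat\eta_{n,k}\in\cT_n\cap\cT_{t_j}\text{ for all }k,\text{ but the sample is not regular}\big)\le Cn^{-q}.
\end{equation}

Fix $k$ and condition on its training data, with $\hat\eta_{n,k}\in\cT_n\cap\cT_{t_j}$. More than $L$ large observations occur with probability at most $(Cn^{1-\beta q})^{L+1}$, which is $O(n^{-q})$ for large $L$. The variables $G^{q'}(X_i)$ have bounded mean, are at most $u_n^{q'}$, and have variance at most $Cu_n^{q'}$. By Bernstein's inequality, their average exceeds its mean by one with probability at most $\exp(-n^{1-\beta q'}/C)$. This proves (R1).

Let $\cH$ be a class with envelope $CG$ that satisfies an entropy bound of the form \eqref{eq:entropy}. Suppose $\sup_\cH\|h\|_{\P,2}\le\sigma$, where $1/n\le\sigma\le C$. By Lemma~\ref{lem:max}(a,b), with conditional probability at least $1-e^{-x}$,
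\begin{equation}\label{eq:conc}
\|\Gk\|_\cH\le C\Big\{\sigma\log^{1/2}(e+1/\sigma)+\sigma\sqrt x+\frac{u_n(x+\log n)}{\sqrt n}\Big\}.
\end{equation}
Take $x=q\log n$. The coordinates of $g_\theta$, with $\sigma=C$, give the first half of (R3). The coordinates $h$ of $g_\theta-g_{\theta_0}$, $\theta\in B_n$, with $\sigma=2r'_{t_j}\vee t_j^{-1}$, give the second half.

For these $h$ we have $|h|\le2u_n$, so $|h^2-\tilde h^2|/u_n\le4|h-\tilde h|$. Thus \eqref{eq:conc} applies, with $\sigma=C$, to the functions $h^2/u_n$. It also applies to the entries of $g_{\theta_0}g_{\theta_0}^\top/u_n$. The empirical moments in (R2) therefore differ from their expectations by at most $Cu_n\sqrt{\log n/n}\to0$. Together with \eqref{eq:trunc}, this gives (R2) and proves \eqref{eq:regular}.

By the Borel--Cantelli lemma and Assumption~\ref{asp:learner}, almost surely all sufficiently large samples are regular. By a \emph{regular sequence} we mean any nonrandom sequence of regular samples whose sizes tend to infinity. The samples need not be nested.

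\medskip
\textbf{Step II.} We show that along any regular sequence,
\begin{equation}\label{eq:boot}
\begin{gathered}
\sup_{\theta\in\Theta}\|\Zk g_\theta\|=O_*(1),\qquad
\sup_{\theta\in B_n}\|\Zk(g_\theta-g_{\theta_0})\|=o_*(1),\\
(\Zk g_{\theta_0})_{k\in[K]}\Rightarrow c\,(Z_1,\dots,Z_K),
\end{gathered}
\end{equation}
where the $Z_k$ are independent $N(0,\Gamma)$ vectors.

Let $\cH$ consist of the coordinates of the functions in one of the two suprema. Let $\sigma>0$ be a constant such that $\sup_\cH\Pk h^2\le\sigma^2$ for large $n$. By (R1), some $\sigma$ works for the first class. By (R2), every $\sigma$ works for the second. With $w_i=W_i-\bar W_k$,
\[
\Zk h=\frac1{\sqrt m}\sum_{i\in I_{n,k}}w_i\{h(X_i)-\Pk h\}+\sqrt m(\bar W_k-1)\Pk h .
\]
By exchangeability, the law of the first term, as a process in $h$, is unchanged if the $w_i$ and the $X_i$ are rearranged by two independent uniform permutations of the fold. Both factors in the sum have total zero. Apply Lemma~\ref{lem:perm} to each permutation, and then use Jensen's inequality and \eqref{eq:W}. This yields
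\[
\E^*\|\Zk\|_\cH\le4\,\E\sup_{h\in\cH}\Big|\frac1{\sqrt m}\sum_{i=1}^mw_i'h(X_i')\Big|+C\sigma .
\]
Here, given $W$, the $w_i'$ are drawn with replacement from the $w_i$, and the $X_i'$ are drawn independently from $\Pk$. The term $C\sigma$ accounts for both occurrences of $\Pk h$.

Given $W$, the sum on the right is a centered empirical process indexed by the functions $(w,x)\mapsto wh(x)$. These have envelope $2|w|G(x)$ and inherit the entropy bound, as is seen by reweighting $\Q$ by $w^2$. Their $L^2$ radius and the $L^2$ norm of their envelope both carry the factor $(m^{-1}\sum w_i^2)^{1/2}$, whose mean is bounded. Lemma~\ref{lem:max}(a) gives
\[
\E^*\|\Zk\|_\cH\le C\sigma\log^{1/2}(e+1/\sigma)+C\log(e+1/\sigma)\Big\{\frac1m\E\max_{i\le m}\big(w_i'G(X_i')\big)^2\Big\}^{1/2}.
\]
The variables $(w_1')^2$ and $G^2(X_1')$ are independent. They are uniformly integrable by Assumption~\ref{asp:W} and (R1), and hence so is their product. For identically distributed $R_i\ge0$ and any $x>0$, we have $m^{-1}\E\max_{i\le m}R_i\le x/m+\E R_1\ind\{R_1>x\}$. The expression in braces therefore tends to zero. This proves the first claim in \eqref{eq:boot}, and letting $\sigma\downarrow0$ proves the second.

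By (R3) and \eqref{eq:trunc}, $\Pk g_{\theta_0}\to0$. For $z_1,\dots,z_K\in\R^d$, not all zero, apply Lemma~\ref{lem:clt} to $y_i=z_k^\top g_{\theta_0}(X_i)$, $i\in I_{n,k}$. Its hypotheses hold by (R1) and (R2). The Cram\'er--Wold device gives the third claim.

\medskip
\textbf{Step III.} We record a linearization. Put $\ell_n=n^{-1/2}\log n$ and let $n^{-1/2}\le e_n\le\ell_n$. Let $\eta_n\in\cT_n$ and $\Psi_n(\theta)=\P\psi(\cdot;\theta,\eta_n)+R_n(\theta)$, where
\begin{equation}\label{eq:R}
\sup_{\theta\in\Theta}\|R_n(\theta)\|=o_*(\ell_n),\qquad
\sup_{\|\theta-\theta_0\|\le\ell_n}\|R_n(\theta)-R_n(\theta_0)\|=o_*(e_n).
\end{equation}
We claim that every approximate root $\hat\theta$ of $\Psi_n$ satisfies
\begin{equation}\label{eq:lin}
\hat\theta=\theta_0-J_0^{-1}R_n(\theta_0)+o_*(e_n).
\end{equation}

With probability tending to one, $\bar\theta=\theta_0-J_0^{-1}R_n(\theta_0)$ lies in $\Theta$ and within $\ell_n$ of $\theta_0$. By Assumption~\ref{asp:score}(iii) and \eqref{eq:R}, $\Psi_n(\bar\theta)=o_*(e_n)$. Hence $\Psi_n(\hat\theta)=o_*(e_n)$, and so $\P\psi(\cdot;\hat\theta,\eta_0)=o_*(\tau_n)$. Assumption~\ref{asp:score}(i) now gives $\|\hat\theta-\theta_0\|=o_*(\tau_n)$. Using (iii) again,
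\[
J_0(\hat\theta-\theta_0)=-R_n(\hat\theta)+o_*(e_n).
\]
The right side is $o_*(\ell_n)$. The second bound in \eqref{eq:R} therefore applies at $\hat\theta$, which proves \eqref{eq:lin}.

\medskip
\textbf{Step IV.} Take a regular sequence along which $M_{n,k}\to0$ and $\Omega_{n,k}\to0$ for all $k$. Uniformly in $\theta$, the at most $L$ large observations contribute $o(n^{-1/2})$ to $\Pk\psi$ and $o_*(n^{-1/2})$ to $\Pk^*\psi$. By \eqref{eq:trunc}, the original and bootstrap equations have the form in Step III with, respectively,
\[
\sqrt m\,R_n(\theta)=\Gk g_\theta+o(1),\qquad
\sqrt m\,R_n(\theta)=\Gk g_\theta+\Zk g_\theta+o_*(1),
\]
uniformly in $\theta$. For large $n$, $B_n$ contains the ball of radius $\ell_n$ about $\theta_0$. So (R3), \eqref{eq:boot} and $\Omega_{n,k}\to0$ give \eqref{eq:R} with $e_n=m^{-1/2}$. We obtain
\begin{align}
\sqrt m(\check\theta_{n,k}-\theta_0)&=-J_0^{-1}\Gk g_{\theta_0}+o(1),\label{eq:orig}\\
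\sqrt m(\check\theta^*_{n,k}-\check\theta_{n,k})&=-J_0^{-1}\Zk g_{\theta_0}+o_*(1).\notag
\end{align}
Consequently $T_n^*\Rightarrow N(0,\Sigma)$ along the sequence.

\medskip
\textbf{Step V.} Fix $\delta>0$, an epoch $j$ and a fold $k$. Condition on the training data, with $\hat\eta_{t_j,k}\in\cT_{t_j}$. Let $n'<2t_j$ be the last sample size in the epoch. The folds are nested, so Markov's inequality gives
\begin{equation}\label{eq:M}
\P\Big(\max_{t_j\le n\le n'}M_{n,k}>\delta\Big)\le C\delta^{-q}t_j^{1-q/2}.
\end{equation}

During the epoch, the processes $\sqrt m\,\Gk(g_\theta-g_{\theta_0})$, $\theta\in B_n$, are partial sums of a single i.i.d.\ sequence. By Lemma~\ref{lem:max}(c), the probability that some $\Omega_{n,k}$ exceeds $\delta$ is at most $9\,\P(\Omega_{n',k}>\delta/43)$. Apply \eqref{eq:conc} with $\sigma=2r'_{t_j}\vee t_j^{-1}$ and $x=(\delta'/\sigma)^2\wedge q\log t_j$. Its right side is at most $C\delta'+o(1)$. Taking $\delta'$ to be a small multiple of $\delta$, we find $C_\delta<\infty$ with
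\begin{equation}\label{eq:Omega}
\P\Big(\max_{t_j\le n\le n'}\Omega_{n,k}>\delta\Big)\le C_\delta\Big\{t_j^{-q}+\exp\Big(-\frac1{C_\delta(r'_{t_j})^2}\Big)\Big\}.
\end{equation}

\medskip
\textbf{Step VI.} By Step V and Assumption~\ref{asp:learner}, $M_{n,k}$ and $\Omega_{n,k}$ tend to zero in probability. Passing to almost surely convergent subsequences shows that \eqref{eq:orig} holds with remainder $o_\P(1)$. By \eqref{eq:trunc} and the conditional Chebyshev inequality, $\Gk(g_{\theta_0}-\psi_0)=o_\P(1)$. Hence, without any use of \eqref{eq:cond},
\begin{equation}\label{eq:clt}
\sqrt n(\check\theta_n-\theta_0)\Rightarrow N(0,\Sigma).
\end{equation}
By P\'olya's theorem, $\cD_n\to0$ along every sequence considered in Step IV.

It follows that for each $\eps>0$ there is $\delta>0$ with the following property: $\cD_n\le\eps$ for every regular sample with $n\ge1/\delta$ and $\max_k(M_{n,k}\vee\Omega_{n,k})\le\delta$. Otherwise, counterexamples for $\delta=1,1/2,1/3,\dots$ would form a sequence contradicting Step IV.

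Now sum \eqref{eq:regular} over $n\ge t_i$, and sum \eqref{eq:M} and \eqref{eq:Omega} over $k$ and $j\ge i$. This proves \eqref{eq:tail} for large $i$, and enlarging $C$ covers the remaining $i$. Under \eqref{eq:cond}, the exponential term is eventually at most $j^{-2}$. The right side of \eqref{eq:tail} then tends to zero, which is almost sure convergence.

Finally, a common square-integrable envelope makes $M_{n,k}\to0$ almost surely. Then \eqref{eq:M} is not needed, which proves Remark~\ref{rem:envelope}.
\end{proof}

In the constructions below, we use the fact that any sequence of independent real random variables can be realized as measurable functions of the single uniform variable $V$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first derive an expansion for scores of mean type, and then give the two constructions.

\medskip
\textbf{Part I. An expansion.} For a score of mean type, put $x_i=\psi(X_i;\theta_0,\hat\eta_{n,k})$ for $i\in I_{n,k}$, and let $\bar x_k$ be the fold mean. Take any regular sequence with $\max_i|x_i|=o(n)$.

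By (R1), (R3), \eqref{eq:trunc} and \eqref{eq:boot}, the ordinary and weighted fold means of the $x_i$ tend to zero. With probability tending to one, both estimating equations therefore have their exact root in $\Theta$. The approximate roots are within $O_*(\epsilon_n)$ of them. Thus
\[
cT_n^*=\sum_k\frac1{\bar W_k\sqrt n}\sum_{i\in I_{n,k}}(W_i-1)(x_i-\bar x_k)+o_*(1).
\]
Let $O_n$ be the set of large observations, so that $|O_n|\le KL$, and let $a_n=(x_i/\sqrt n)_{i\in O_n}$. By \eqref{eq:W},
\begin{equation}\label{eq:expansion}
cT_n^*=K^{-1/2}\sum_k\Zk g_{\theta_0}+\sum_{i\in O_n}a_{n,i}(W_i-1)+o_*(1+\|a_n\|).
\end{equation}

Every subsequence has a further subsequence along which $|O_n|$ is constant and $(W_i)_{i\in O_n}$ converges in law to some vector $\omega$. By \eqref{eq:W} and uniform integrability, the coordinates of $\omega$ are uncorrelated, with mean one and variance $c^2$. By Lemma~\ref{lem:clt}, the first term in \eqref{eq:expansion} converges jointly with these weights to $cZ$, where $Z\sim N(0,\Sigma)$ is independent of $\omega$. After one more extraction, there are two cases.
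\begin{itemize}[itemsep=0pt]
\item If $a_n\to a$, then $T_n^*\Rightarrow Z+c^{-1}\sum_la_l(\omega_l-1)$. This limit has variance $\Sigma+\|a\|^2$.
\item If $\|a_n\|\to\infty$ and $a_n/\|a_n\|$ converges, then $T_n^*/\|a_n\|$ has a weak limit of variance one. Hence $T_n^*$ is not tight.
\end{itemize}
Observations outside $O_n$ have $|x_i|\le u_n=o(\sqrt n)$. In view of \eqref{eq:clt}, along the given sequence,
\begin{equation}\label{eq:iff}
\cD_n\to0\quad\Longleftrightarrow\quad\max_i|x_i|=o(\sqrt n).
\end{equation}

\medskip
\textbf{Part II. Proof of (a).} Choose independent events $H_j\subset[0,1]$ of measure $t_j^{-q/2}$, and set $\hat\eta_{t_j,k}=\sqrt{t_j}\,\ind_{H_j}$. Its $L^q$ norm is one and its $L^2$ norm is $t_j^{1/2-q/4}$. The assumptions hold with $\cT_n=\{0,\hat\eta_{n,1}\}$.

Let $E_j$ be the event that $V_i\in H_j$ for some $i\le t_j$. These events are independent, and $\P(E_j)\ge t_j^{1-q/2}/2$. On $E_j$, at $n=t_j$, we have $\sqrt n-1\le\max_i|x_i|\le\sqrt n+1$. By \eqref{eq:iff}, $\cD_n$ cannot tend to zero along any regular sequence of such samples. Hence there is $\eps>0$ such that, for large $j$, $\cD_{t_j}>\eps$ on every regular sample in $E_j$.

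Put $s_i=\sum_{j\ge i}t_j^{1-q/2}$. By independence and \eqref{eq:regular}, for large $i$,
\[
\P\Big(\sup_{n\ge t_i}\cD_n>\eps\Big)\ge1-e^{-s_i/2}-Ct_i^{1-q}\ge\frac{1\wedge s_i}{4}.
\]
If the series diverges, the second Borel--Cantelli lemma shows that $E_j$ occurs infinitely often.

\medskip
\textbf{Part III. Proof of (b).} Let $\chi_1(V),\chi_2(V),\dots$ be independent uniform signs. Put $h_j=\varrho_{t_{j+1}}+t_j^{-1/2}\log t_j$, and define
\[
\hat\eta_{t_j,k}(v,\theta)=-h_j\chi_j(v)\sin\big(\theta\sqrt{t_j/K}\big).
\]
With $\cT_n=\{0,\hat\eta_{n,1}\}$, the scores are uniformly bounded and $r_n'\le h_j+\tau_n$ in epoch $j$. This is the asserted rate. The sequence $h_j$ is eventually nonincreasing, and for some $\eps_0>0$ we have $h_j^2\log j\ge\eps_0$ infinitely often.

At $n=t_j$, let $\xi_k=h_j\Gk[A\chi_j(V)]$. Fix $0<\eps\le1/4$ with $K\eps^2\le\eps_0/2$, and let $E_j$ be the event that $\xi_k\in[\eps,2\eps]$ for all $k$. The signs $A_i\chi_j(V_i)$ are independent over $(i,j)$, so the $E_j$ are independent.

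For a sum $S$ of $m$ independent signs, the moderate deviation estimate
\[
\log\P(x\le S/\sqrt m\le2x)\sim-x^2/2
\]
holds when $x\to\infty$ and $x=o(\sqrt m)$. Taking $x=\eps/h_j$ gives $\P(E_j)\ge\exp(-K\eps^2/h_j^2)$ for large $j$. For infinitely many $j$, it follows that $\sum_{j/2\le i\le j}\P(E_i)\ge\sqrt j/2$. Hence $E_j$ occurs infinitely often, almost surely.

Fix such an outcome for which the samples are eventually regular, and restrict attention to these $n=t_j$. Put $S_k=\Gk[AY]$, which is $O(\sqrt{\log n})$ by (R3). In the variable $z=\sqrt m\,\theta$, the original and bootstrap estimating functions, multiplied by $\sqrt m$, are
\[
S_k-z+\xi_k\sin z,\qquad
S_k+\Zk[AY]-\bar W_kz+\big(\xi_k+h_j\Zk[A\chi_j(V)]\big)\sin z .
\]
By \eqref{eq:W}, both $\Zk$ terms are $O_*(1)$. Both functions have a zero in $\sqrt m\,\Theta$ with probability tending to one. Their approximate roots $\check z_k$ and $z_k^*$ therefore make them $o(1)$ and are $O_*(\sqrt{\log n})$. Writing $\Phi_\xi(z)=z-\xi\sin z$, we get
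\[
\Phi_{\xi_k}(\check z_k)=S_k+o(1),\qquad\Phi_{\xi_k}(z_k^*)=S_k+\Zk[AY]+o_*(1).
\]
For $|\xi|\le1/2$, the map $\Phi_\xi$ is increasing, has a $2$-Lipschitz inverse, and commutes with translation by $2\pi$. Pass to a subsequence along which $\xi_k\to\bar\xi_k\in[\eps,2\eps]$ and $S_k\to\bar S_k$ modulo $2\pi$. By \eqref{eq:boot},
\[
cT_n^*\Rightarrow K^{-1/2}\sum_k\big\{\Phi_{\bar\xi_k}^{-1}(\bar S_k+cZ_k)-\Phi_{\bar\xi_k}^{-1}(\bar S_k)\big\},
\]
with independent standard normal $Z_k$.

A continuous, strictly increasing function of a normal variable is normal only if the function is affine. So no summand is normal. By Cram\'er's decomposition theorem, the sum is not normal either. Thus $\cD_n\not\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
We keep the notation of Part I above.

\medskip
\textbf{Part I. Proof of (a) and (b).} On the event $\hat\eta_{n,k}\in\cT_n$, the conditional probability that some $|x_i|$ in fold $k$ exceeds $\delta n$ is $O(n^{1-q})$. This is summable. Hence, almost surely, the samples eventually form a regular sequence with $\max_i|x_i|=o(n)$. Claim (a) is then \eqref{eq:iff}.

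For $\eta\in\cT_{t_j}$, Markov's inequality with exponents $q$ and $2$ gives
\[
\P\big(|\varphi(X;\eta)-\varphi(X;\eta_0)|>\delta\sqrt{t_j}\big)\le C_\delta t_j^{-1-\lambda}.
\]
With $\eta=\hat\eta_{t_j,k}$, more than $\nu$ such observations lie in fold $k$ at the end of epoch $j$ with conditional probability $O(t_j^{-(\nu+1)\lambda})$. This is summable by the definition of $\nu$. Also $\max_{i\le n}|\psi_0(X_i)|=o(\sqrt n)$ almost surely, because $\P\psi_0^2<\infty$.

Therefore, almost surely, the $(\nu+1)$-th largest $|x_i|$ in each fold is $o(\sqrt n)$. Any limit of $a_n$ has at most $K\nu$ nonzero coordinates. The two cases following \eqref{eq:expansion} now prove (b).

\medskip
\textbf{Part II. The learner for (c).} If $\nu=0$, take $\hat\eta_{n,k}=0$. Otherwise, cut the divergent series $\sum_jt_j^{-\nu\lambda}$ into consecutive finite blocks, each with sum at least one. Assign a rational matrix $a=(a_{kl})\in\R^{K\times\nu}$ to each block, so that every such matrix is used infinitely often.

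Consider $n=t_j$, and let $a$ be the matrix assigned to the block containing $j$. Put
\[
|a|_1=\sum_{k,l}|a_{kl}|,\qquad N_j=\big\lceil(1+|a|_1)^qm^{K+\lambda}\big\rceil .
\]
Let the label $U_j(V)$ be uniform on the integers modulo $N_j$, and let $\chi_j(V)$ be a uniform sign. Take all these variables, over all $j$, to be independent.

A \emph{transversal} is a set containing exactly one index from each fold. It has \emph{type} $l\in[\nu]$ if its labels $U_j(V_i)$ sum to $l$ modulo $N_j$. Each learner will place its errors at the labels that would complete a transversal of some type. This is the modular-sum strategy known from hat-guessing games; see, e.g., \citet{butler08}.

Precisely, let $\mathcal S_k$ be the set of sums obtained by taking one label from each fold other than $k$, and define
\[
\hat\eta_{t_j,k}(v)=-\sqrt{t_j}\,\chi_j(v)\sum_{l=1}^\nu a_{kl}\,\ind\{l-U_j(v)\in\mathcal S_k\}.
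\]
This uses no observation from fold $k$. It is bounded by $\sqrt{t_j}\,|a|_1$ and vanishes outside a set of measure at most $\nu m^{K-1}/N_j$. Hence, for every training sample,
\[
\|\hat\eta_{t_j,k}\|_{\P,q}^q\le\nu t_j^{q/2}m^{-1-\lambda}\le C,\qquad
\|\hat\eta_{t_j,k}\|_{\P,2}^2\le\nu t_jm^{-1-\lambda}\le Ct_j^{-\lambda},
\]
with $C$ independent of $a$. All the assumptions hold when $\cT_n$ is the set of functions of $v$ with $\|\eta\|_{\P,q}\le C$ and $\|\eta\|_{\P,2}\le Cn^{-\lambda/2}$.

\medskip
\textbf{Part III. Its limit points.} Let $E_j$ be the event that there is exactly one transversal of each type, that these $\nu$ transversals are disjoint, and that $A_i\chi_j(V_i)=1$ for all their members. The $E_j$ are independent.

To estimate $\P(E_j)$, choose $\nu$ disjoint transversals in order. There are $(1+o(1))m^{K\nu}$ choices. They have types $1,\dots,\nu$ and the required signs with probability $N_j^{-\nu}2^{-K\nu}$.

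Condition on this event. Any other transversal either contains an index outside the chosen ones, or meets one of them in a nonempty proper subset. In both cases its label sum is still uniform. The conditional probability that some other transversal has a type is therefore at most $\nu m^K/N_j\to0$. On $E_j$ the choice is unique, so
\[
\P(E_j)=(1+o(1))\,2^{-K\nu}(m^K/N_j)^\nu .
\]
Along the indices assigned to a fixed $a$, this is of order $t_j^{-\nu\lambda}$ and has an infinite sum. Thus, almost surely, for every rational $a$ the event $E_j$ occurs for infinitely many $j$ assigned to $a$.

On $E_j$, the member in fold $k$ of the transversal of type $l$ has $x_i=A_iY_i+\sqrt n\,a_{kl}$. All other observations have $|x_i|=1$. By \eqref{eq:expansion}, the element of $\cC_{K\nu}$ with coefficients $a$ is a limit point. The set of limit points is closed, and this law depends continuously on $a$. So every element of $\cC_{K\nu}$ is a limit point, and (b) excludes all others.
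\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Since $|f_l|\ge1$, Hoeffding's inequality given the covariates yields $\P(|\hat\beta_l|>x)\le2e^{-mx^2/2}$. Almost surely, therefore, $\max_{l\in S_n}\hat\beta_l^2\le6\log n/m$ for large $n$. By the Khintchine and Minkowski inequalities,
\[
\|\hat\eta_{n,k}\|_{\P,q}\le C\Big(\sum_{l\in S_n}\hat\beta_l^2\Big)^{1/2}\le Cn^{(\kappa-3)/2}\sqrt{\log n}.
\]
The assumptions hold with $\cT_n$ the $L^q$ ball of this radius.

Let $E_n$ be the event that $|\hat\eta_{n,1}(V_i)|>\sqrt n$ for some $i\in I_{n,1}$. It is determined by the variables $Y_if_l(V_i)$ for $i\in[n]\setminus I_{n,1}$ and $f_l(V_i)$ for $i\in I_{n,1}$, with $l\in S_n$. By symmetry, all these variables are i.i.d., also across $n$. So the $E_n$ are independent, and the slopes for fold one are i.i.d.\ over $l\in S_n$.

Because $\kappa>2$, the central limit theorem and the law of large numbers show that $\P(|\hat\beta_l|\ge n^{-1/2})$ has a positive limit. With probability tending to one, at least $|S_n|/C$ slopes are this large. Given such training data, L\'evy's inequality for symmetric summands gives
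\[
\P\big(|\hat\eta_{n,1}(V)|>\sqrt n\big)\ge\tfrac12\,\P\Big(\max_{l\in S_n}|\hat\beta_lf_l(V)|>\sqrt n\Big)\ge\frac{|S_n|n^{-\kappa}}{C}\ge\frac1{Cn^2}.
\]
Hence $\P(E_n)\ge1/(Cn)$ for large $n$, and $E_n$ occurs infinitely often. Theorem~\ref{thm:cluster}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Write $\tilde{\mathbb G}_{n,k}=\sqrt b(\tilde{\mathbb P}_{n,k}-\Pk)$, and note that $b\to\infty$ in both parts. Along any regular sequence, \eqref{eq:boot} holds for $\tilde{\mathbb G}_{n,k}$ with $c=1$. The two bounds follow as in Step II from Lemma~\ref{lem:max}(a) under the law $\Pk$; for fixed $\sigma$, its second term is $O(b^{1/q'-1/2})$ by (R1). The weak convergence follows from (R1), (R2) and Lyapunov's theorem.

\medskip
\textbf{Part I. Proof of (a).} By Step I it suffices to work along a regular sequence. The resamples avoid all large observations with probability at least $1-KLb/m\to1$. On that event, the resampled equation has the form in Step III with
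\[
R_n(\theta)=b^{-1/2}\tilde{\mathbb G}_{n,k}g_\theta+m^{-1/2}\Gk g_\theta+o(n^{-1/2}),
\]
uniformly in $\theta$. By (R3) and the lower bound on $b$,
\[
\sup_\theta\|R_n(\theta)\|=O_*\big(b^{-1/2}+\sqrt{\log n/n}\big)=o_*(\ell_n).
\]
By (R3) and the upper bound on $b$, the oscillation of $R_n$ on $B_n$ is
\[
o_*(b^{-1/2})+O\big(\zeta_n\sqrt{\log n/n}\big)=o_*(b^{-1/2}).
\]
So \eqref{eq:lin} holds with $e_n=b^{-1/2}$. It follows that
\[
\sqrt{Kb}\,(\tilde\theta_n-\mu_n)\Rightarrow N(0,\Sigma),\qquad
\mu_n=\theta_0-\frac1{K\sqrt m}\sum_kJ_0^{-1}\Gk g_{\theta_0},
\]
where $\mu_n$ depends only on the data. Each marginal of the limit has the unique median zero. Hence $\sqrt{Kb}\,(\operatorname{med}^*\tilde\theta_n-\mu_n)\to0$ and $\tilde T_n\Rightarrow N(0,\Sigma)$. Now apply \eqref{eq:clt}.

\medskip
\textbf{Part II. Proof of (b).} For $n=t_j=Kj$ with $j\ge2$, put $h_j=\{m/(b\log m)\}^{1/2}$, which tends to zero. Take
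\[
\hat\eta_{n,k}(v,\theta)=-h_j\chi_j(v)\sin(\sqrt b\,\theta).
\]
The assumptions hold as in Theorem~\ref{thm:lower}(b). In the variable $z=\sqrt b\,\theta$, the resampled estimating function, multiplied by $\sqrt b$, is
\[
\sqrt{b/m}\;\Gk[AY]+\tilde{\mathbb G}_{n,k}[AY]-z+(\xi_k+o_*(1))\sin z,\qquad
\xi_k=\frac{\Gk[A\chi_j(V)]}{\sqrt{\log m}} .
\]
Fix $0<\eps\le1/4$ with $K\eps^2\le1$. The events $\{\xi_k\in[\eps,2\eps]\text{ for all }k\}$ are independent and eventually have probability at least $m^{-K\eps^2}$. They therefore occur infinitely often.

The argument for Theorem~\ref{thm:lower}(b) now gives a subsequence along which $\sqrt{Kb}\,\tilde\theta_n$, after a data-dependent shift, converges to a nonnormal law. No other shift can produce a normal limit. Thus $\tilde\cD_n\not\to0$.
\end{proof}

\subsection{Auxiliary lemmas}

The first lemma collects three published inequalities.

\begin{lemma}\label{lem:max}
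Let $\mathbb G_N$ be the empirical process of i.i.d.\ variables $X_1,\dots,X_N$ with law $\Q$. Let $\cH$ be a suitably measurable class with envelope $H\in L^2(\Q)$ and $\sup_\cH\|h\|_{\Q,2}\le\sigma$, where $\sigma>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \citep[Corollary 5.1]{cck14} Suppose $(\cH,H)$ satisfies \eqref{eq:entropy}, and put $\Lambda=\log(e+\|H\|_{\Q,2}/\sigma)$. For a constant $C$ depending only on the entropy constant,
\[
\E\|\mathbb G_N\|_\cH\le C\Big[\sigma\sqrt\Lambda+\Lambda\big\{N^{-1}\E\max_{i\le N}H^2(X_i)\big\}^{1/2}\Big].
\]
\item \citep{bousquet02} If $H\le u$, then for an absolute constant $C$ and all $x>0$,
\[
\P\big(\|\mathbb G_N\|_\cH>2\E\|\mathbb G_N\|_\cH+\sigma\sqrt{2x}+Cux/\sqrt N\big)\le e^{-x}.
\]
\item \citep{ms93} For partial sums $S_l$ of i.i.d.\ random elements of a normed space and all $x>0$,
\[
\P\Big(\max_{l\le N}\|S_l\|>x\Big)\le9\,\P(\|S_N\|>x/30).
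\]
\end{enumerate}
\end{lemma}

Part (a) is usually stated for $\sigma\le\|H\|_{\Q,2}$. For larger $\sigma$ it follows from the case of equality.

The next lemma is a variant of the comparison between sampling with and without replacement in \citet{hoeffding63}.

\begin{lemma}\label{lem:perm}
For $m\ge2$, a uniform permutation $\pi$ of $[m]$ can be coupled with i.i.d.\ uniform variables $U_1,\dots,U_m$ on $[m]$ so that
\[
\E[y_{U_i}\mid\pi]=\kappa_m\,y_{\pi(i)},\qquad\kappa_m=1-(1-1/m)^{m-1}\ge1/2,
\]
for every $i$ and every $y\in\R^m$ with $\sum_ly_l=0$.
\end{lemma}

\begin{proof}
Independently of $\pi$, partition $[m]$ according to the ties in an i.i.d.\ uniform sample of size $m$ from $[m]$. Choose a uniform representative in each block, and let $\rho(i)$ represent the block containing $i$. Put $U_i=\pi(\rho(i))$. The pattern of ties among the $U_i$ has the correct law, and given this pattern the distinct values are uniformly distributed. So the $U_i$ are i.i.d.\ uniform.

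The expected number of blocks is $mp$, where $p=1-(1-1/m)^m$. By symmetry, $\rho(i)=i$ with probability $p$, and otherwise $\rho(i)$ is uniform on the remaining indices. Hence
\[
\E[y_{U_i}\mid\pi]=\Big(p-\frac{1-p}{m-1}\Big)y_{\pi(i)}=\kappa_m\,y_{\pi(i)}.\qedhere
\]
\end{proof}

The last lemma uses the rank-statistic argument of \citet{mn92}, with finitely many weights held fixed.

\begin{lemma}\label{lem:clt}
Suppose Assumption~\ref{asp:W} holds. Let $(y_i)_{i\le n}$ be a nonrandom triangular array with
\[
n^{-1}\sum_iy_i\to0,\qquad n^{-1}\sum_iy_i^2\to s^2>0,\qquad n^{-1}\sum_i|y_i|^{q'}=O(1)
\]
for some $q'>2$. Let $O_n\subset[n]$ be nonrandom and of fixed size. Then $n^{-1/2}\sum_i(W_i-1)y_i\Rightarrow N(0,c^2s^2)$, and this sum is asymptotically independent of $(W_i)_{i\in O_n}$.
\end{lemma}

\begin{proof}
Since $\max_i|y_i|=o(\sqrt n)$, the terms in $O_n$ are negligible. The other $N=n-|O_n|$ weights have mean $1+O_\P(1/n)$. Up to $o_\P(1)$, we may therefore replace the sum by $n^{-1/2}\sum_{i\notin O_n}\tilde w_i\tilde y_i$, where tildes denote centering over $i\notin O_n$.

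Condition on $(W_i)_{i\in O_n}$ and on the multiset of the other weights. The latter are then in uniformly random order. By Theorem 4.1 of \citet{hajek61}, the sum converges to $N(0,c^2s^2)$ provided the two centered arrays have mean squares tending to $c^2$ and $s^2$, have maximal entries $o(\sqrt N)$, and satisfy
\[
N^{-2}\sum_{i,l}\tilde w_i^2\tilde y_l^2\,\ind\{|\tilde w_i\tilde y_l|>\eps\sqrt N\}\to0\qquad\text{for all }\eps>0 .
\]
These conditions hold in probability, by Assumption~\ref{asp:W} and the uniform integrability of both squared arrays. A subsequence argument shows that the conditional law converges in probability to $N(0,c^2s^2)$. This gives both claims.
\end{proof}

\end{document}
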